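# The Limits of Private Markets When Traders Respond to Prices

Claude

*Autonomous unpublished manuscript*

## Abstract

Waggoner, Frongillo, and Abernethy showed that a market for data can publish differentially private prices while its price sensitivity shrinks only polylogarithmically in the number $T$ of participants. Their accuracy guarantee holds the trades fixed, but trades depend on prices. We ask whether a private market can reproduce the predictions that the same participants would have produced without privacy. On worst-case sequences of participants, we prove two polynomial barriers, each tight up to logarithmic factors.

First, suppose traders follow the gradients of smooth convex losses in $d$ dimensions, with $d$ between logarithmic and roughly quadratic in $T$. Among all markets that quote polynomially many private prices and observe the resulting demands, the best price sensitivity is $\tilde\Theta((dT)^{-1/3})$. Second, suppose traders simply sell weighted labeled points to a logistic market with a smooth kernel. Among all markets that add data-independent noise, even with a trusted broker placing the trades, the best price sensitivity is $\tilde\Theta(T^{-1/5})$.

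## 1 Introduction

A firm that buys data through a market would like to know what privacy does to its predictions. In the framework of Waggoner, Frongillo, and Abernethy [20], the market maintains a hypothesis, and a participant who sells data moves it by a gradient step. Without privacy, the hypotheses are

$$w_t=w_{t-1}-\lambda\nabla \ell_t(w_{t-1}),\qquad w_0=0, \tag{1}$$

where $\ell_t$ is the loss of participant $t$. For trades of unit size, $\lambda$ is proportional to the *price sensitivity*, and the firm's worst-case subsidy is proportional to $1/\lambda$.

We would like a market with three properties:

1. It is *private*: its prices reveal little about any one participant.
2. It is *faithful*: its prices are within $\alpha$ of those given by (1).
3. It is *cheap*: $1/\lambda$ is polylogarithmic in $T$.

Theorem 2 of [20] gives the first and third properties, together with a weaker form of the second. It compares the noisy prices with the exact prices of the trades that were actually made. But those trades were chosen at noisy prices, so they differ from the trades in (1).

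One might expect this difference to be harmless. Process (1) is stable: replacing one participant moves every later hypothesis by at most $2\lambda$, just as if the trades were fixed. We show that it nevertheless makes the three properties incompatible for two broad families of markets.

| Markets | Traders | Largest possible $\lambda$ |
|---|---|---|
| All markets that make $Q\ge T$ private quotes and observe demands | Smooth convex losses on $\mathbb R^d$, where $C\log(TQ)\le d\le(\alpha\epsilon T)^2$ | $\tilde\Theta\big((\alpha\epsilon)^{2/3}(dT)^{-1/3}\big)$ |
| All markets that add data-independent noise, with a broker allowed | Weighted logistic data sellers, any kernel with a smooth arc, $\alpha\epsilon T\ge\ln T$ | $\tilde\Theta\big((\alpha\epsilon)^{4/5}T^{-1/5}\big)$ |

Here privacy is $(\epsilon,\delta)$-differential privacy for suitably small $\delta>0$. The notation $\tilde\Theta$ hides logarithms of $T$, $1/\delta$, and the number of quotes or queries. In both rows, a version of the mechanism of [20] with recalibrated noise attains the bound. The hard sequences are fixed in advance, but they are not i.i.d.

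The closest impossibility result is due to Cummings, Pennock, and Wortman Vaughan [6], who show that traders can extract unbounded profit from privacy noise. Frongillo and Waggoner [11] repair this with a fee, keeping the accuracy notion of [20]. Our obstacle concerns predictions, and its proof does not involve payments.

With trades held fixed, publishing prices is a form of continual counting [5, 7], whose optimal error is polylogarithmic [2, 14]. Polynomial gaps under continual release are known for other tasks, such as selection [16]. In private optimization, Menart and Nikolov [18] bound the number of private oracle calls needed for small excess risk. We know of no earlier bounds of the kind in the table for reproducing the predictions of a stable gradient method.

## 2 Markets with Responsive Traders

Throughout, $T\ge2$, $\epsilon\le1$, $\alpha\le1/20$, and $\lambda\le1/10$. The letters $c,C$ denote positive constants, which are absolute unless stated otherwise.

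### 2.1 The General Template

Let $k$ be a kernel on $\mathcal X$ with $k(x,x)\le1$. Write $\mathcal F$ for its reproducing kernel Hilbert space and $k_x=k(x,\cdot)$. We use the logistic market of [20] with labels $y\in\{0,1\}$ and cost function

$$C_x(f)=\lambda^{-1}\ln\big(1+e^{\lambda f(x)}\big).$$

Its price sensitivity is $\lambda/4$ and its worst-case loss is $(\ln2)/\lambda$. We work with the rescaled hypothesis $w=\lambda f$. The price at $x$ is then $\sigma(w(x))$, where $\sigma(u)=1/(1+e^{-u})$.

A *trader* has a convex loss $\ell:\mathcal F\to\mathbb R$ whose gradient is 1-Lipschitz and has norm at most 1. Faced with hypothesis $v$, she demands the bundle $-\nabla\ell(v)$. Without privacy this gives (1), which we call the *benchmark*.

**Key special case: selling a data point.** A *data seller* has a record $(x,y,\omega)$, where $\omega\in[0,1]$ is the magnitude of her bet. Her loss is $\omega$ times the logistic loss. She therefore demands the standard bundle of [20],

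$$\omega\,\big(y-\sigma(v(x))\big)\,k_x .$$

A seller with $\omega=0$ is *idle*.

### 2.2 Properties of the Market

A market is $(\epsilon,\delta)$-*private* if, whenever two trader sequences differ in one position, its outputs satisfy $\Pr[E]\le e^\epsilon\Pr'[E]+\delta$ for every event $E$. We often use group privacy: if the sequences differ in $J\le1/\epsilon$ positions, then

$$\Pr[E]\le e\Pr{}'[E]+eJ\delta. \tag{2}$$

Fix a list of price queries $(t,x)$. A market is $(\alpha,\gamma)$-*faithful* on this list if, for every fixed sequence of traders, with probability at least $1-\gamma$ every answer is within $\alpha$ of $\sigma(w_t(x))$.

**Stability.** The gradient of a convex 1-smooth function is cocoercive:

$$\langle\nabla\ell(u)-\nabla\ell(v),\,u-v\rangle\ge\|\nabla\ell(u)-\nabla\ell(v)\|^2. \tag{3}$$

Let $e_t$ be the difference between two benchmark runs. If they have the same trader at time $t$, expanding the square and using (3) gives

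$$\|e_t\|^2\le\|e_{t-1}\|^2-\lambda^{-1}\|e_t-e_{t-1}\|^2. \tag{4}$$

So replacing one trader moves each $w_t$ by at most $2\lambda$. This is the stability argument of Hardt, Recht, and Singer [13].

### 2.3 Two Families of Private Markets

**Quoting markets.** Take the linear kernel on the unit ball of $\mathbb R^d$, so that $\mathcal F=\mathbb R^d$. In round $t$, a *quoting market* shows trader $t$ some hypotheses $v$, called quotes, and observes her demand $-\nabla\ell_t(v)$ at each. It makes at most $Q$ quotes in total. Its quotes and answers may be arbitrary randomized functions of everything it has observed. Participants see the quotes, so the quotes must be private.

**Additive-noise markets.** For any kernel, an *additive-noise market* draws random functions $Z_0,\dots,Z_T$ on $\mathcal X$. Their joint law is arbitrary, except that it does not depend on the traders. The market keeps $m_t$, which is $\lambda$ times the sum of the first $t$ trades, and answers queries from $v_t=m_t+Z_t$. There are two versions:

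- In the *posted* version, trade $t$ is $-\nabla\ell_t(v_{t-1})$.
- In the *brokered* version, a trusted broker secretly places the trade $-\nabla\ell_t(m_{t-1})$, so $m_t=w_t$. This resembles the perturbation of online iterates in [15].

**Example: the tree market.** The private mechanism of [20] has the following form. Let $s(t)$ be $t$ with its lowest nonzero binary digit cleared, and let $L=\lfloor\log_2T\rfloor+1$.

---

**The Tree Market** (noise level $\tau$)

MARKET sets $v_0=0$
**for** $t=1,\dots,T$ **do**
  PARTICIPANT $t$ makes her trade, posted or brokered
  MARKET draws an independent centered Gaussian process $G_t$ with covariance $k$
  MARKET sets $v_t=v_{s(t)}+(m_t-m_{s(t)})+\tau G_t$

---

Each $Z_t$ is a sum of at most $L$ noise terms, and each time lies in at most $L$ of the intervals $(s(t),t]$. For the linear kernel, the posted tree market is also a quoting market with $Q=T$.

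## 3 The Limits of Quoting Private Prices

A quoting market learns about each trader only near its quotes. We show that privacy forces all the quotes to miss a small ball around the benchmark hypothesis. We then change the traders inside those balls, in the manner of a resisting oracle [19]. The market cannot detect the changes. The difficulty is to make them add up, since the curvature needed to conceal a change also tends to undo its effect. All proofs are in the appendix.

### 3.1 Tools

**Tool 1: A point that no private list comes near.** We use a fingerprinting argument in the style of [4, 8]. We need a form in which every guess on a long list fails with high probability.

**Lemma 1.** *Let $\Lambda\ge1$ and $r\ge10^4\Lambda n^2$. Draw $\mu,g_1,\dots,g_n$ independently from $N(0,I_r/r)$. Put $X_i=\mu+g_i$ and $S=\frac1{n+1}\sum_iX_i$. Suppose a $(1,\delta')$-private algorithm maps $(X_1,\dots,X_n)$ to a list of at most $Q$ points. Then, except with probability $n(8Qe^{-\Lambda}+\delta')$, every $\|X_i\|\le2$ and every listed point is at distance more than $1/8$ from $S$.*

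**Tool 2: Accumulating small pushes.** Under a restoring force in a fixed direction, a push of size $a$ displaces the hypothesis by only $O(a)$. If the direction turns slowly, the displacement grows without bound.

**Lemma 2.** *For every $a>0$ there are unit vectors $x_1,x_2,\dots\in\mathbb R^2$ such that the sequence*

$$p_0=0,\qquad p_i=p_{i-1}+\lambda\big(a-\tfrac12\langle x_i,p_{i-1}\rangle\big)x_i$$

*satisfies $0\le\langle x_i,p_{i-1}\rangle\le a$ and $\|p_i\|^2\ge a^2(\lambda i-3)$ for all $i\geq 1$.*

### 3.2 Results

**Theorem 1.** *Let $d\ge C\ln(TQ)$ and $\delta\le1/(30T)$. There is a unit vector $x^*\in\mathbb R^d$ with the following property. If a quoting market has $(\epsilon,\delta)$-private quotes and is $(\alpha,1/3)$-faithful on the single query $(T,x^*)$, then*

$$\lambda\le C\max\left\{\frac1T,\ \left(\frac{\alpha^2\epsilon^2\ln(TQ)}{dT}\right)^{1/3}\right\}.$$

The final answer need not be private. The firm cannot recover the benchmark prediction even for its own use. Since $Q$ enters only through a logarithm, polynomially many rounds of bargaining with each trader do not help.

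The theorem also covers one-pass optimization methods that evaluate gradients only at privately released iterates, such as DP-FTRL [17], whatever noise they use.

**Theorem 2.** *For the linear kernel on the unit ball of $\mathbb R^d$ and a suitable $\tau$, the posted tree market is $(\epsilon,\delta)$-private. With probability at least $1-\gamma$,*

$$\max_t\|v_t-w_t\|\le C\big(1+\sqrt{\lambda T}\big)\,\frac{\lambda L}{\epsilon}\sqrt{\ln\tfrac2\delta\,\Big(d+\ln\tfrac T\gamma\Big)} .$$

When $d\le(\alpha\epsilon T)^2$, this error is at most $\alpha$ for some $\lambda=\tilde\Omega((\alpha\epsilon)^{2/3}(dT)^{-1/3})$. Together with Theorem 1, this gives the first row of the table.

## 4 The Limits of Adding Noise to Data Sales

Theorem 1 uses specially shaped losses and forbids a broker. We now consider ordinary data sellers and allow a broker, but require additive noise.

Say that $k$ *has a smooth arc* if there are points $x(\theta)$, for $\theta\in[0,1]$, and a constant $\Gamma$ such that

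$$\|k_{x(\theta)}\|=1,\qquad \|k_{x(\theta)}-k_{x(\theta')}\|\le\Gamma|\theta-\theta'|,\qquad \kappa:=1-k(x(0),x(1))^2>0 .$$

Examples are the linear kernel in the plane and the Gaussian kernel on an interval.

### 4.1 Tools

**Tool 3: Steering one seller's influence.** Sellers at a point $x$ with alternating labels drive the price there toward $1/2$. On the *difference* between two runs, they act almost as the projection that removes $k_x$. If $x$ moves slowly along a smooth arc, successive projections turn this difference while barely shrinking it. This effect is familiar from repeated quantum measurement [1] and from examples of forgetting in linear regression [10].

Later sellers can therefore switch an early seller's influence on a given price on and off. They can do so about $N=\sqrt{\lambda T/\ln T}$ times, in any pattern. Noise that does not depend on the data must hide all $2^N$ patterns, which requires magnitude about $\lambda\sqrt N/\epsilon$. Setting this equal to $\alpha$ gives the exponent $1/5$. In the posted version, the same sellers instead make the market's own noise accumulate.

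### 4.2 Results

**Theorem 3.** *Let $k$ have a smooth arc, and let $\delta\le\epsilon/100$. There is a list of at most $T^2$ queries with the following property. If an additive-noise market, posted or brokered, is $(\epsilon,\delta)$-private and $(\alpha,1/20)$-faithful on this list for data sellers, then*

$$\lambda\le C\max\left\{\frac{\ln T}T,\ \left(\frac{\alpha^4\epsilon^4\ln T}{T}\right)^{1/5}\right\},$$

*where $C$ depends only on $\Gamma$ and $\kappa$.*

**Theorem 4.** *For any kernel with $k(x,x)\le1$, any fixed list of $Q$ queries, and a suitable $\tau$, the brokered tree market is $(\epsilon,\delta)$-private for all traders of Section 2.1. With probability at least $1-\gamma$, all its answers have error at most*

$$\frac{C\lambda}{\epsilon}\sqrt{\big(L+\sqrt{\lambda T}\big)\,L\,\ln\tfrac2\delta\,\ln\tfrac{2Q}\gamma}.$$

These theorems give the second row of the table. For fixed trades, [20] observes that smoothness of the kernel should reduce the error. With responsive traders, smoothness is what makes our hard instance possible.

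## Discussion

The polylogarithmic guarantee of [20] does not extend from fixed trades to responsive traders within either family that contains their mechanism. Three points delimit this conclusion.

- **Some restriction on the market is needed.** In $\mathbb R^d$, suppose traders hand over their loss functions. The market can restart from $v_{s(t)}$, secretly apply the steps of traders $s(t)+1,\dots,t$, and add Gaussian noise to obtain $v_t$. (Hierarchical restarts from released models appear in [21].) By (4), each release has sensitivity $2\lambda$, so the noise level of Theorem 2 gives privacy. Also by (4), the error is at most the sum of $L$ noise norms. This market belongs to neither family.
- **Faithfulness is stronger than low risk.** A market can depart from the benchmark and still predict well. We prove no lower bound on generalization error for i.i.d. data.
- **Some cases remain open.** Theorem 1 needs logarithmic dimension. For data sellers in the plane and posted additive noise, our results place the exponent between $1/5$ and $1/3$.

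## Appendix A: Proof of Theorem 1

Both lower bounds use the elementary fact

$$|\sigma(u)-\tfrac12|\le\beta\le\tfrac1{10}\quad\Longrightarrow\quad|u|\le5\beta. \tag{5}$$

### A.1 The tools

**Proof of Lemma 1.** By Gaussian conditioning, $W=\mu-S$ has law $N(0,I/(r(n+1)))$ and is independent of the $X_i$ and the list. Also $S\sim N(0,\frac n{n+1}I/r)$ and $X_i\sim N(0,2I/r)$.

The norm of an $N(0,I/r)$ vector exceeds $1.1$, or falls below $0.9$, with probability at most $e^{-r/200}\le e^{-\Lambda}$ each. So, except with probability $(n+3)e^{-\Lambda}$,

$$\|X_i\|\le2\ \text{ for all }i,\qquad\|S\|\le1.1,\qquad0.9\le\sqrt{n+1}\,\|W\|\le1.1 .$$

Write each listed point as $u=S+\xi$. By the independence of $W$, except with probability $Qe^{-\Lambda}$ all listed points satisfy

$$\langle W,S+n\xi\rangle\le\|S+n\xi\|\sqrt{\frac{2\Lambda}{r(n+1)}}\le\frac{\|S+n\xi\|}{100n}.$$

Suppose these events hold and some listed point has $\|\xi\|\le1/8$. Since $u-\mu=\xi-W$ and $\sum_ig_i=S-nW$,

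$$\sum_i\langle u-\mu,g_i\rangle=n\|W\|^2+\langle\xi,S\rangle-\langle W,S+n\xi\rangle\ge0.405-0.1375-0.013>\tfrac14 .$$

Moreover $\|u-\mu\|\le1/8+1.1/\sqrt2<1$. Hence, for some $i$, the following event occurs:

$$E_i=\big\{\text{some listed }u\text{ has }\langle u-\mu,g_i\rangle>\|u-\mu\|/(4n)\big\}.$$

Now run the algorithm with $X_i$ replaced by $\mu+g_i'$, where $g_i'$ is an independent copy of $g_i$. Then $g_i$ is independent of $\mu$ and the list, so $E_i$ has probability at most $Qe^{-r/(32n^2)}\le Qe^{-\Lambda}$. Apply privacy conditionally on all the Gaussian vectors, and then average. For the original run this gives $\Pr[E_i]\le eQe^{-\Lambda}+\delta'$. Adding the failure probabilities proves the lemma. ∎

**Proof of Lemma 2.** While $\|p_{i-1}\|<a$, let $x_i$ point along $p_{i-1}$, with $x_1$ arbitrary. Each such step increases the norm by at least $\lambda a/2$, so there are at most $3/\lambda$ of them. Afterwards, choose a unit vector $x_i$ with $\langle x_i,p_{i-1}\rangle=a$. Then $p_i=p_{i-1}+(\lambda a/2)x_i$, so $\|p_i\|^2\ge\|p_{i-1}\|^2+\lambda a^2$. ∎

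### A.2 Two sequences of traders

We may assume $\lambda T\ge16$. Write $w=(z,p)\in\mathbb R^r\times\mathbb R^2$, where $r=d-2$. Put $\Lambda=\ln(80TQ)$. The hypothesis on $d$ ensures $r\ge10^4\Lambda$. Define

$$J=\Big\lfloor\min\Big\{\frac1\epsilon,\frac1{10\lambda}\Big\}\Big\rfloor,\qquad n=\Big\lfloor\min\Big\{\frac{\sqrt{r/\Lambda}}{100},\frac1{10\lambda J}\Big\}\Big\rfloor,\qquad B=\Big\lfloor\frac1\lambda\Big\rfloor,$$

$$A=\frac{\lambda J(n+1)}2,\qquad\rho=\frac A{16},\qquad a=\frac\rho{40}.$$

Then $J,n\ge1$ and $A\le\lambda Jn\le1/10$. Checking which term attains each minimum gives

$$a\ge c\min\Big\{1,\ \frac\lambda\epsilon\sqrt{d/\Lambda}\Big\}. \tag{6}$$

Divide time into blocks. Each block has $nJ$ *movers* followed by $B$ *pushers*. Traders left over after the last complete block have zero loss. Since $nJ\le B$, the total number $T'$ of pushers is at least $T/2-B$.

**Movers.** For each block, draw fresh vectors $X_1,\dots,X_n$ as in Lemma 1. The movers form $n$ groups of $J$. Those in group $i$ have a linear loss, and always demand $(\bar X_i,0)$, where $\bar X_i$ is the projection of $X_i/2$ onto the unit ball.

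**Pushers in sequence 0.** Number all pushers consecutively, and take $x_i,p_i$ from Lemma 2. Let $\Pi_i$ be the orthogonal projection onto $\mathbb R^r\times\operatorname{span}(x_i)$. Let $H$ be the Huber function, equal to $\|y\|^2/2$ on the unit ball and to $\|y\|-1/2$ outside it. Pusher $i$ has the admissible loss

$$\ell^0_i(w)=\tfrac12H(\Pi_iw).$$

In the benchmark for this sequence, $p$ stays at $0$. As long as $\|z\|\le1$, each pusher multiplies $z$ by $1-\lambda/2$. We have $\frac12\le(1-\lambda/2)^B\le\frac45$, and the movers of a block shift $z$ by at most $\lambda Jn$. By induction, $\|z\|\le5\lambda Jn\le1/2$ at all times. Let $z_i$ be its value just before pusher $i$.

**Pushers in sequence 1.** Keep the same movers. Regard $x_i$ as a vector in $\mathbb R^d$, and set

$$c_i=(z_i,p_{i-1}),\qquad\psi_i(y)=\langle x_i,y\rangle\,(1-\|y\|^2)_+^3,$$

$$\ell_i^1(w)=\ell_i^0(w)-\frac{\rho^2}{40}\,\psi_i\Big(\frac{\Pi_i(w-c_i)}\rho\Big).$$

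We check that this loss is admissible. The function $(1-\|y\|^2)_+^3$ is twice continuously differentiable, and its gradient and Hessian have norm at most 6. Hence $\|\nabla\psi_i\|\le7$ and $\|\nabla^2\psi_i\|\le18$.

The added term is supported where $\|\Pi_i(w-c_i)\|\le\rho$. On that set $\|\Pi_iw\|\le\frac12+a+\rho<1$, so $\nabla^2\ell_i^0=\Pi_i/2$ in a neighborhood. There the Hessian of $\ell_i^1$ lies between $(\frac12-\frac{18}{40})\Pi_i$ and $(\frac12+\frac{18}{40})\Pi_i$. Elsewhere $\ell_i^1=\ell_i^0$. Thus $\ell_i^1$ is convex and 1-smooth, with gradient norm at most $\frac12+\frac{7\rho}{40}\le1$.

Since $\nabla\psi_i(0)=x_i$, we have

$$-\nabla\ell_i^1(c_i)=-\tfrac12\Pi_ic_i+ax_i .$$

By induction, the benchmark for sequence 1 is at $c_i$ just before pusher $i$. Indeed, its $z$ component moves as in sequence 0, and its $p$ component follows Lemma 2. Its final $p$ component is $p_{T'}$, which is not random, and

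$$\|p_{T'}\|^2\ge a^2(\lambda T/2-4)\ge a^2\lambda T/4. \tag{7}$$

Let $x^*=(0,p_{T'})/\|p_{T'}\|$. The two benchmark prices at $(T,x^*)$ are $1/2$ and $\sigma(\|p_{T'}\|)$.

### A.3 The market cannot tell the sequences apart

Run the market on sequence 0. Fix a block, and condition on the random vectors of all other blocks. This fixes the benchmark value $z^{\rm start}$ at the start of the block.

If all $\|X_j\|\le2$ in this block, then each of its pushers $i$ has

$$z_i=\theta_i\,(z^{\rm start}+AS),$$

where $\theta_i\in[1/2,1]$ is deterministic. For each quote $v=(v^z,v^p)$ shown to such a pusher, list the point $(v^z/\theta_i-z^{\rm start})/A$.

In sequence 0, each $X_j$ affects only the losses of its own $J$ movers. By (2), the list is therefore a $(1,eJ\delta)$-private function of $X_1,\dots,X_n$. By Lemma 1, except with probability $n(8Qe^{-\Lambda}+eJ\delta)$, all these quotes satisfy

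$$\|v^z-z_i\|>\theta_iA/8\ge\rho .$$

Summed over blocks, the failure probability is at most $8TQe^{-\Lambda}+eT\delta\le1/5$.

At every such quote, $\nabla\ell_i^1(v)=\nabla\ell_i^0(v)$. Run the market on both sequences with the same coins. By induction over the quotes, the two runs are identical with probability at least $4/5$.

Each run answers the final query to within $\alpha$ with probability at least $2/3$. Since $\frac15+\frac13+\frac13<1$, some answer is within $\alpha$ of both benchmark prices. By (5), $\|p_{T'}\|\le10\alpha$. Combining this with (6) and (7),

$$\alpha\ge c\sqrt{\lambda T}\,\min\Big\{1,\ \frac\lambda\epsilon\sqrt{d/\Lambda}\Big\}.$$

Solving for $\lambda$ in the two cases proves Theorem 1. ∎

## Appendix B: Proof of Theorem 3

In this appendix, constants may depend on $\Gamma$ and $\kappa$.

### B.1 Steering

For an integer $N\geq 1$ chosen below, let $K=\lceil2\Gamma^2N\rceil$. Put $x_i=x(i/K)$ and $k_i=k_{x_i}$ for $0\le i\le K$. For any function $f$ on $\mathcal X$, not necessarily in $\mathcal F$, define

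$$\|f\|_\infty=\max_i|f(x_i)|,\qquad P_if=f-f(x_i)k_i,$$

$$M=P_K\cdots P_0,\qquad M^*=P_0\cdots P_K,\qquad R=M^*M .$$

On $\mathcal F$, each $P_i$ is an orthogonal projection.

**Lemma 3.** *We have $(Mf)(x_K)=0$ for every $f$, and $M^*k_K=0$. For $0\le j\le N$, we have $(R^jk_K)(x_K)\ge\kappa/2$.*

*Proof.* The first two claims follow from $k_K(x_K)=1$, as does the case $j=0$.

If $f\in\mathcal F$ vanishes at $x_{i-1}$, then $|f(x_i)|\le\Gamma\|f\|/K$, so $\|P_if\|^2\ge(1-\Gamma^2/K^2)\|f\|^2$. Iterating,

$$\|Mf\|^2\ge\Big(1-\frac{\Gamma^2}K\Big)\|P_0f\|^2\ge\Big(1-\frac1{2N}\Big)\|P_0f\|^2\qquad\text{for all }f\in\mathcal F.$$

So the self-adjoint operator $R=P_0RP_0$ has spectrum in $[1-\frac1{2N},1]$ on the range of $P_0$. For $1\le j\le N$ this gives $\langle k_K,R^jk_K\rangle\ge\frac12\|P_0k_K\|^2=\kappa/2$. ∎

A *stage at $x_i$* consists of $\lceil50\lambda^{-1}\ln T\rceil$ repetitions of the two sellers

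$$(x_i,1,1),\qquad\Big(x_i,\,0,\,\frac1{2\sigma(\lambda/2)}\Big).$$

Starting from $0$, this pair moves the benchmark to $\lambda k_i/2$ and then exactly back to $0$.

Let $\bar\sigma$ agree with $\sigma$ on $[-2,2]$ and continue along its tangent lines outside. Its slope always lies in $[1/10,1/4]$. A *$\bar\sigma$-run* is a sequence of functions obeying

$$u_t=u_{t-1}+\lambda\omega\big(y-\bar\sigma(u_{t-1}(x))\big)k_x+\nu_t ,$$

where $(x,y,\omega)$ is the record at time $t$ and the *increments* $\nu_t$ are arbitrary functions.

**Lemma 4.** *Consider two $\bar\sigma$-runs with the same increments and the same sellers, who form at most $T$ stages and some idle steps. Let $f$ be their initial difference, and let $\Pi$ be the product of the $P_i$ corresponding to the stages. Their final difference is $\Pi f+g$, where $g\in\mathcal F$ and $\|g\|\le T^{-3}\|f\|_\infty$.*

*Proof.* A seller at $x_i$ changes the difference only along $k_i$. She multiplies its value at $x_i$ by a number in $[0,1-\lambda\omega/10]$. So a stage acts as an operator $\tilde Pf=f-\beta f(x_i)k_i$, for some $\beta\in[1-T^{-5},1]$. This operator is a contraction on $\mathcal F$.

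After $j$ stages, write the difference as $f+g_j$ with $g_j\in\mathcal F$. Then $g_j=\tilde Pg_{j-1}-\beta f(x_i)k_i$, so $\|g_j\|\le j\|f\|_\infty$. Hence, before each stage, the difference has grid values at most $T\|f\|_\infty$.

Replacing one $\tilde P$ by the exact projection thus changes the result of that stage by an element of $\mathcal F$ of norm at most $T^{-4}\|f\|_\infty$. Later exact projections do not enlarge this change. Replace the operators from last to first and sum the changes. ∎

### B.2 The inputs

Let $J=\lfloor\min\{1/\epsilon,1/\lambda\}\rfloor$ and $h=\lambda J\le1$. The additive term in (2) is then at most $0.03$. We use four kinds of segment:

- OUT consists of the stages at $x_0,\dots,x_K$.
- BACK consists of the stages at $x_K,\dots,x_0$.
- REST is idle for as long as OUT.
- GAP is idle for $J$ steps.

From these we form two types of block:

$$\text{type 1: OUT, BACK, GAP, REST};\qquad\text{type 0: REST, OUT, GAP, BACK}.$$

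Both types have projection product $R$, and their gaps occupy the same time steps.

For $b\in\{0,1\}^N$, the input $D_b$ has $J$ idle steps, then blocks of types $b_1,\dots,b_N$, then idle steps until time $T$. Before padding, its length is $O(N^2\lambda^{-1}\ln T)$. So we may take

$$N=\big\lfloor c\sqrt{\lambda T/\ln T}\big\rfloor .$$

On $D_b$, the benchmark is $0$ between stages and always has norm at most $\lambda/2$. The query list asks for every $x_i$ at every time $0,\dots,T$. It has at most $T^2$ entries, and its answers determine all the values $v_t(x_i)$.

If $N$ is below a large constant, then $\lambda\le C\ln T/T$ and we are done. So assume $N$ is large. Then $T$ is large too, and $h\ge\lambda\ge1/T$. We will prove, for both versions of the market, that

$$h\sqrt N\le C\alpha. \tag{8}$$

This suffices. If $1/\lambda\le1/\epsilon$, then $h\ge1/2$, so (8) bounds $N$ by a constant. Otherwise $h\ge\lambda/(2\epsilon)$, so (8) gives $\lambda(\lambda T/\ln T)^{1/4}\le C\alpha\epsilon$, which is the claimed bound.

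### B.3 The brokered version

Let $D_b'$ be $D_b$ with its first $J$ sellers replaced by $(x_K,1,1)$. After these sellers, the benchmark is $h'k_K$ with $h/4\le h'\le h$. By (4), its norm then stays below 2. So both benchmarks are $\bar\sigma$-runs with zero increments.

By Lemmas 3 and 4, the benchmark value at $x_K$ during gap $j$ of $D_b'$ is within $T^{-3}$ of

$$b_j\,h'\,(R^jk_K)(x_K).$$

This quantity is $0$ if $b_j=0$ and at least $\kappa h/8$ if $b_j=1$.

Let $t_j$ be the last time in gap $j$, and consider the observable statistic

$$U=\sum_{j=1}^N(2b_j-1)\,v_{t_j}(x_K).$$

Draw $b$ uniformly, independently of the noise. On $D_b$ we have $v_{t_j}(x_K)=Z_{t_j}(x_K)$. By faithfulness and (5), these values are all at most $5\alpha$ in magnitude with probability at least $0.95$. Chebyshev's inequality over $b$ then gives $|U|\le50\alpha\sqrt N$ with probability at least $0.94$.

With probability at least $0.99$, we have $\sum_jb_j\ge N/3$. In that case, passing to $D'_b$ with the same noise increases $U$ by at least

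$$\kappa hN/24-NT^{-3}\ge\kappa hN/25 .$$

Suppose $\kappa hN/25>100\alpha\sqrt N$. Then the event $U>50\alpha\sqrt N$ has probability at most $0.06$ on $D_b$ and at least $0.93$ on $D_b'$. Averaging (2) over $b$ gives $0.93\le0.06e+0.03$, which is false. This proves (8).

### B.4 The posted version

Given a path $z=(z_t)$ of functions, let $F_j^\beta(z)$ be the result of a $\bar\sigma$-run through block $j$ with type $\beta\in\{0,1\}$. This run starts from $0$ and uses the increments $z_t-z_{t-1}$. Define

$$\Xi_j(z)=\Big(R^{N-j}\big[F_j^1(z)-F_j^0(z)\big]\Big)(x_K).$$

It depends only on the grid values of $z$, so an observer can evaluate it on the published path. Put $\eta=\kappa h/80$.

**Privacy makes many of the $\Xi_j(Z)$ large.** If everyone is idle, the published path is $Z$. Now put $J$ sellers $(x_K,1,1)$ in gap $j$, leave everyone else idle, and call the published path $Z'$. The increments of $Z'$ and $Z$ agree outside the gap. Inside it, their differences sum to $h'k_K$ for some $h'\in[0,h]$.

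By faithfulness on the idle input, $|Z_t(x_K)|\le5\alpha$ for all $t$ with probability at least $0.95$. On that event, the $J$ sellers see values at most $5\alpha+h\le2$. Hence $h'\ge(1-\sigma(2))h\ge h/10$.

In a block of type 1, the gap is followed by idle steps, so $F^1_j(Z')-F^1_j(Z)=h'k_K$. In a block of type 0, it is followed by BACK, so Lemmas 3 and 4 give $\|F_j^0(Z')-F_j^0(Z)\|\le h'T^{-3}$. Therefore, on the same event,

$$\Xi_j(Z')-\Xi_j(Z)\ge h'(\kappa/2-T^{-3})\ge2\eta .$$

Let $q=\Pr[|\Xi_j(Z)|\ge\eta]$. The last inequality shows that $\Pr[|\Xi_j(Z')|<\eta]\le q+0.05$. By (2),

$$1-q\le e(q+0.05)+0.03,$$

so $q\ge1/5$. Let $E$ be the event that at least $N/10$ indices $j$ have $|\Xi_j(Z)|\ge\eta$. The expected fraction of such indices is at least $1/5$, so $\Pr[E]\ge1/9$.

**Faithfulness makes their random sum concentrated.** Run the market on $D_b$. With probability at least $0.95$, all answers are within $\alpha$ of the benchmark prices. On this event all published grid values lie in $[-2,2]$. The published path is then a $\bar\sigma$-run with increments $Z_t-Z_{t-1}$.

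Let $v^{(j)}$ be its value after block $j$, with $v^{(0)}=Z_J$. By Lemma 4,

$$v^{(j)}=Rv^{(j-1)}+F_j^{b_j}(Z)+g_j,\qquad\|g_j\|\le2T^{-3}.$$

Unroll this recursion, using that $R$ is a contraction on $\mathcal F$. We obtain

$$\Big|\,v^{(N)}(x_K)-Y-\sum_jb_j\,\Xi_j(Z)\Big|\le2NT^{-3}\le h,$$

where $Y$ depends on $Z$ but not on $b$. Also $|v^{(N)}(x_K)|\le5\alpha$ by (5).

Thus, for uniform $b$, the sum $\sum_jb_j\Xi_j(Z)$ lies with probability at least $0.95$ in an interval of length $10\alpha+2h$ determined by $Z$. Conditioned on $E$, it does so with probability at least $1-9/20>1/2$.

We finish with Erdős's Littlewood–Offord inequality [9]. If at least $n$ coefficients have magnitude at least $\eta$, then a uniformly random subset sum lies in any given half-open interval of length $\eta$ with probability at most $n^{-1/2}$. Applying this conditionally on $Z$,

$$\frac12\le\Big(\frac{10\alpha+2h}\eta+1\Big)\sqrt{\frac{10}N}.$$

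Since $\eta=\kappa h/80$ and $N$ is large, this gives (8). ∎

## Appendix C: Proofs of the Upper Bounds

We use Gaussian composition [3] in the following form. Consider a sequence of vector releases, each with independent $N(0,\tau^2I)$ noise. Suppose that for any two neighboring inputs there are numbers $\Delta_t$ with $\sum_t\Delta_t^2\le\Delta^2$ such that, given the same earlier releases, the means of release $t$ differ by at most $\Delta_t$. Then the sequence is $(\epsilon,\delta)$-private when $\tau\ge C\Delta\sqrt{\ln(2/\delta)}/\epsilon$.

**Proof of Theorem 2.** Given the earlier posted hypotheses, replacing trader $t_0$ changes $m_t-m_{s(t)}$ only if $t_0\in(s(t),t]$, and then by at most $2\lambda$. So $\tau=C\lambda\sqrt{L\ln(2/\delta)}/\epsilon$ gives privacy.

Let $e_t=m_t-w_t$ and $g_t=\nabla\ell_t(v_{t-1})-\nabla\ell_t(w_{t-1})$. Then $e_t=e_{t-1}-\lambda g_t$. By (3), $\langle g_t,e_{t-1}+Z_{t-1}\rangle\ge\|g_t\|^2$. Hence

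$$\|e_t\|^2\le\|e_{t-1}\|^2-\lambda\|g_t\|^2+2\lambda\langle g_t,Z_{t-1}\rangle\le\|e_{t-1}\|^2+\lambda\|Z_{t-1}\|^2 .$$

It follows that $\|v_t-w_t\|\le(1+\sqrt{\lambda T})\max_j\|Z_j\|$. By Gaussian concentration, with probability at least $1-\gamma$,

$$\max_j\|Z_j\|\le\tau\sqrt L\,\big(\sqrt d+\sqrt{2\ln(T/\gamma)}\big).$$

Substituting $\tau$ proves the theorem. ∎

**Proof of Theorem 4.** The answers depend only on the projections of the partial sums $w_t-w_{s(t)}$ onto the span of the queried $k_x$. On that finite-dimensional space, the Gaussian process is a standard Gaussian vector, as in [12]. So it suffices to bound the joint sensitivity of the partial sums.

Replace trader $t_0$, and let $e_t$ be the resulting change in $w_t$. Then $e_t=0$ for $t<t_0$. By (4),

$$\|e_t\|\le2\lambda\ \text{ for all }t,\qquad\sum_{t>t_0}\|e_t-e_{t-1}\|^2\le4\lambda^3 .$$

Fix a power of two $B$. The intervals $(s(t),t]$ of length $B$ are disjoint, and there are at most $T/B$ of them. We bound their contributions to $\sum_t\|e_t-e_{s(t)}\|^2$.

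Intervals before $t_0$ contribute nothing. An interval containing $t_0$ contributes at most $4\lambda^2$. The intervals after $t_0$ contribute at most $4\lambda^3B$ in total, by Cauchy–Schwarz. They also contribute at most $16\lambda^2T/B$, by the bound on $\|e_t\|$.

Summing over $B$ gives two geometric series, so

$$\sum_t\|e_t-e_{s(t)}\|^2\le4\lambda^2L+\sum_B\min\Big\{4\lambda^3B,\frac{16\lambda^2T}B\Big\}\le4\lambda^2L+32\lambda^2\sqrt{\lambda T}.$$

Thus $\tau=C\lambda\sqrt{(L+\sqrt{\lambda T})\ln(2/\delta)}/\epsilon$ gives privacy.

At each query, $v_t(x)-w_t(x)$ is a centered Gaussian of variance at most $L\tau^2$. With probability at least $1-\gamma$, all $Q$ of these are at most $\tau\sqrt{2L\ln(2Q/\gamma)}$ in magnitude. Since $\sigma$ is $\frac14$-Lipschitz, the theorem follows. ∎
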